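# Exact Asymptotics of Entropy-Regularized Natural Policy Gradient with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence bounds for natural policy gradient (NPG) with linear function approximation stop at an approximation error floor, and do not say what the iterates do there. In this paper, we determine this behavior for finite Markov decision processes whose rewards and $d$-dimensional features are in general position, with no condition on the approximation error. It is governed by finitely many explicit objects, which we call *frames*. A frame is a deterministic policy together with at most $d+1$ state-action pairs, whose action gaps are either fitted exactly or fitted by one common value. We prove that, at a small temperature $\lambda$, the stationary points outside a fixed ball are in bijection with the frames, and we compute their location, regularization bias, Fisher spectrum and stability. We then prove that unregularized NPG with a small constant step-size $\eta$ either converges or satisfies $\theta_t=\eta tu+v+O(e^{-ct})$, where $u$ is the direction of a frame. In the latter case, the value converges at an exact linear rate, given by an action gap that need not be the smallest one. Finally, we give an expansion of the regularized iterates that holds jointly as $t\to\infty$ and $\lambda\to0$.

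**Keywords.** reinforcement learning, natural policy gradient, entropy regularization, implicit bias

## 1. Introduction

Policy gradient methods solve a Markov decision process (MDP) by ascending the value function over a parametric class of policies. Natural policy gradient (NPG) [12] preconditions this ascent with the Fisher information matrix. For log-linear policies, each of its steps is a least-squares fit of the Q-function, weighted by the current policy [2].

Entropy regularization is often added to keep the policy exploratory. Cayci, He and Srikant [6] showed that entropy-regularized NPG with linear function approximation converges at rate $\tilde O(1/t)$ under averaging and clipping, and linearly under further regularity conditions. Both guarantees hold up to a function approximation error. They leave open which policy is reached, how fast it is approached, and how it depends on the temperature. These questions are delicate because, as the policy becomes deterministic, the regression weights vanish at different exponential rates, and the regression itself sets those rates.

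In this paper, we resolve this feedback exactly, in the setting of exact gradients and with an arbitrary approximation error.

### 1.1. Main Contributions

Our results hold for Lebesgue-almost all rewards and features.

- *Exact structure at low temperature:* The large stationary points of the regularized objective correspond one-to-one to frames, which are found by solving linear systems of size at most $d+1$. We obtain the leading term of their regularization bias, the exact order of their exploration probabilities and Fisher eigenvalues, and an explicit stability test (Theorem 3.3).

- *Limit direction and exact linear rate:* Every unbounded run of unregularized NPG with a small constant step-size approaches a straight line exponentially fast, in the direction of a frame. Unstable frames are reached only from a null set of initializations (Theorem 3.6).

- *Joint limit in time and temperature:* When the unregularized run selects a stable frame, the regularized run selects the same one, and follows it on an explicit time scale (Theorem 3.7).

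### 1.2. Related Work

*NPG with function approximation:* Sublinear and linear rates up to an error floor are proved in [2, 3, 6, 20]. In [7], linear convergence of the regularized policy gradient flow is proved under realizability. Mei et al. [16] characterize global convergence of NPG in misspecified bandits. Their regression is unweighted, so its direction is constant by construction. We treat the on-policy weights of the true natural gradient, for which the existence of a limit direction is the main difficulty. The tied frames below are related to policy chattering [5, 19].

*NPG in the tabular setting:* Here the exact exponent of linear convergence is the smallest optimal action gap [14, 15]. Müller and Cayci [17] show that the same gap governs the regularization error, and that the regularized optima trace the NPG flow. Theorems 3.3, 3.6 and 3.7 are counterparts of these results without realizability.

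*Implicit bias and weighted least squares:* The form of Theorem 3.6 is modeled on the implicit bias of gradient descent in classification [21]; see [13] for natural gradients in that setting. Uniform boundedness of weighted least squares is classical [4, 8, 9, 10], and its limit under widely separated weights is the layered least squares of Vavasis and Ye [18]. In our problem the layers are generated by the dynamics, and we must show that they settle.

### 1.3. Notation

We write $\|v\|_G^2=v^\top Gv$. The constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, depend on the MDP and the features. In statements about a run, they may also depend on its step-size and initial point. They do not depend on $t$ or $\lambda$ unless we say so.

## 2. System Model and Algorithms

### 2.1. Markov Decision Processes

We consider a finite MDP $(\mathbb S,\mathbb A,\mathcal P,r,\gamma)$ with $\gamma\in(0,1)$ and an initial distribution $\mu$ of full support. The discounted state visitation distribution of a policy $\pi$ is $d^\pi_\mu\ge(1-\gamma)\mu$.

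**Policy parameterization:** Given features $\phi_{s,a}\in\mathbb R^d$ with $1\le d\le|\mathbb S|(|\mathbb A|-1)$, we let $\pi_\theta(a|s)\propto\exp(\theta^\top\phi_{s,a})$.

**Entropy regularization:** For $\lambda\in[0,1]$, let
$$\mathcal V^\pi_\lambda(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\lambda\log\pi(a_t|s_t)\big)\Big|s_0=s\Big],$$
$$\mathcal Q_\lambda^\pi(s,a)=r(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)\mathcal V_\lambda^\pi(s').$$
The objective is $V_\lambda(\theta)=\mathcal V_\lambda^{\pi_\theta}(\mu)=\sum_s\mu(s)\mathcal V_\lambda^{\pi_\theta}(s)$.

### 2.2. Entropy-Regularized NPG

The Fisher matrix and the compatible function approximation are
$$G(\theta)=\sum_sd_\mu^{\pi_\theta}(s)\,\mathrm{Cov}_{a\sim\pi_\theta(\cdot|s)}(\phi_{s,a}),$$
$$w(\theta,\lambda)=\arg\min_w\sum_sd_\mu^{\pi_\theta}(s)\,\mathrm{Var}_{a\sim\pi_\theta(\cdot|s)}\big(\phi_{s,a}^\top w-\mathcal Q_\lambda^{\pi_\theta}(s,a)\big).$$
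Under Assumption 2.1 below, $G(\theta)$ is invertible. By the policy gradient theorem [6], the natural gradient is
$$h(\theta,\lambda):=w(\theta,\lambda)-\lambda\theta=(1-\gamma)G(\theta)^{-1}\nabla V_\lambda(\theta).$$
We study the iteration
$$\theta_{t+1}=\theta_t+\eta_t\,h(\theta_t,\lambda).\tag{1}$$
A constant step-size gives the entropy-regularized NPG of [6]. The choice $\eta_t=1/(\lambda(t+1))$ gives their NPG with averaging, provided their clipping radius is at least the constant $R_*$ of Lemma 3.1.

### 2.3. Frames

Fix a deterministic policy $\sigma$, and let $I=\{(s,a):a\ne\sigma(s)\}$. For $i=(s,a)\in I$, define
$$x_i=\phi_{s,\sigma(s)}-\phi_{s,a},\qquad\Delta_i=\mathcal Q_0^\sigma(s,\sigma(s))-\mathcal Q_0^\sigma(s,a),\qquad\beta_i=d_\mu^\sigma(s).$$
Thus $\Delta_i$ is an action gap, and $x_i^\top w$ is its fitted value.

A *split* is a pair of disjoint sets $B,T\subset I$ with $B\ne\emptyset$ such that either $|B|=d$ and $T=\emptyset$, or $|B|+|T|=d+1$ and $|T|\ge2$. Its *direction* $u$ and *level* $\ell$ solve
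$$x_i^\top u=\Delta_i\quad(i\in B),\qquad x_j^\top u=\ell\quad(j\in T).\tag{2}$$
If $T=\emptyset$, we set $\ell=\max_{i\in B}\Delta_i$.

**Assumption 2.1 (General position).** The following hold for every $\sigma$.

(a) The gaps $\Delta_i$ are nonzero and distinct.

(b) Any $d$ of the $x_i$ are linearly independent. For any $d+1$ of them, the coefficients of the nontrivial relation $\sum_ig_ix_i=0$ have no vanishing nonempty subsum.

(c) For every split, $x_j^\top u\ne\ell$ for all $j\notin B\cup T$. If $T\neq\emptyset$, then also $\ell\ne\Delta_i$ for all $i\in I$.

By (b), the system (2) has a unique solution. Indeed, if $T\ne\emptyset$ and $g$ is the relation on $B\cup T$, then
$$\ell=-\sum_{i\in B}g_i\Delta_i\Big/\sum_{j\in T}g_j.\tag{3}$$

**Proposition 2.2.** *Condition (a) holds for almost every $r$. Given (a), conditions (b) and (c) hold for almost every $\phi$. In particular, they hold almost surely for Gaussian random features.*

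The proof is in Appendix A. Assumption 2.1 is in force from now on.

**Definition 2.3 (Frame).** Let $\xi_j=\Delta_j-\ell$ for $j\in T$. A *frame* $\mathcal F=(\sigma,B,T)$ is a deterministic policy with a split such that

- (F1) $0<\Delta_i\le\ell$ for $i\in B$, and $x_j^\top u>\ell$ for $j\notin B\cup T$;
- (F2) the numbers $g_j\xi_j$, $j\in T$, all have the same sign.

If $T\ne\emptyset$, the *curvatures* of $\mathcal F$ are the roots $\kappa$ of
$$\sum_{j\in T}\frac{g_j\xi_j}{\xi_j-\kappa}=0.\tag{4}$$
The frame is *stable* if $T=\emptyset$ or all curvatures are positive. Its *leading pair* $\star$ is the element of $B$ with the smallest gap.

By (F2), equation (4) has $|T|-1$ roots, one between each two consecutive $\xi_j$. None is zero, by (b). Distinct frames have distinct directions, because $\sigma$ is greedy for $u$, and sorting the numbers $x_i^\top u$ recovers $B$ and $T$.

For a split, let
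$$N=\{v:x_i^\top v=0\ \text{for } i\in B\},\qquad W=\{v:x_j^\top v\text{ is the same for all }j\in T\}.$$
Condition (b) gives $N\cap W=\{0\}$, so $\mathbb R^d=N\oplus W$ by counting dimensions. The *offset* of a frame is the unique $\zeta^*\in N$ for which $\beta_je^{-x_j^\top\zeta^*}\xi_j/g_j$ does not depend on $j\in T$ (see Lemma B.3). If $T=\emptyset$, then $\zeta^*=0$.

## 3. Main Results

We first show that the regularized algorithms converge, and classify their possible limits. We then describe the trajectories.

### 3.1. Limit Points of Entropy-Regularized NPG

We use Jacobi's formula for weighted least squares [4, 11]. If $X$ has full column rank and $p_i>0$, the minimizer of $\sum_ip_i((Xv)_i-y_i)^2$ is
$$L(p)y=\sum_J\alpha_J(p)X_J^{-1}y_J,\qquad\alpha_J(p)\propto\det(X_J)^2\prod_{i\in J}p_i,\qquad\sum_J\alpha_J=1.\tag{5}$$
Here $J$ ranges over the sets of rows for which $X_J$ is square and invertible. Note that $|\partial\alpha_J/\partial\log p_i|\le\alpha_J$.

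**Lemma 3.1 (Persistence of excitation without clipping).** *There is $R_*\in(0,\infty)$ such that $\|w(\theta,\lambda)\|\le R_*$ for all $\theta$ and all $\lambda\in[0,1]$. Hence (1) preserves the bound $\lambda\|\theta\|\le R_*$ whenever $\eta_t\lambda\le1$. Moreover, $w(\cdot,0)$ is globally Lipschitz.*

*Proof.* The vector $w$ is obtained by regressing the bounded function $\mathcal Q_\lambda^{\pi_\theta}$ on the features and the state indicators, with weights $d_\mu^{\pi_\theta}(s)\pi_\theta(a|s)$. So (5) gives the bound. The logarithms of these weights and $\mathcal Q_0^{\pi_\theta}$ have bounded gradients in $\theta$, which gives the last claim. ∎

We always assume $\lambda\|\theta_0\|\le R_*$. This holds for $\theta_0=0$, and for any fixed $\theta_0$ when $\lambda$ is small.

**Lemma 3.2 (Ascent and convergence).** *There is $\eta_0\in(0,1]$, depending only on the MDP and the features, such that*
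$$V_\lambda(\theta+\eta h)-V_\lambda(\theta)\ge\tfrac\eta2\|h\|_{G(\theta)}^2,\qquad h=h(\theta,\lambda),$$
*whenever $0<\eta\le\eta_0$ and $\lambda\|\theta\|\le R_*$. With a constant step-size $\eta\le\eta_0$, or with averaging, every run that has a bounded subsequence converges to a stationary point of $V_\lambda$. This includes every run with $\lambda>0$.*

The proof is in Appendix A. Later proofs decrease $\eta_0$ finitely many times, again depending only on the MDP and the features.

**Theorem 3.3 (Stationary points at low temperature).** *There are $K,\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$, the stationary points of $V_\lambda$ with $\|\theta\|>K$ are in bijection with the frames. The point $\theta^{\mathcal F}_\lambda$ of a frame $\mathcal F$ has the following properties.*

*(i) Location: $\theta_\lambda^{\mathcal F}=u/\lambda+\zeta^*+O(\lambda)$.*

*(ii) Regularization bias:*
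$$\mathcal V_0^\sigma(\mu)-V_0(\theta_\lambda^{\mathcal F})=\frac{\beta_\star\Delta_\star}{1-\gamma}\,e^{-\Delta_\star/\lambda}\big(1+O(e^{-c/\lambda})\big).$$

*(iii) Excitation: the smallest action probability is $\asymp\exp(-\max_ix_i^\top u/\lambda)$. The Fisher matrix has one eigenvalue $\asymp e^{-\Delta_i/\lambda}$ for each $i\in B$, and its other $d-|B|$ eigenvalues are $\asymp e^{-\ell/\lambda}$.*

*(iv) Stability: the Jacobian of $h(\cdot,\lambda)$ has $|B|$ eigenvalues $-\lambda+O(e^{-c/\lambda})$, and one eigenvalue $-\kappa+o(1)$ for each curvature $\kappa$. The point is nondegenerate, and it is a local maximum if and only if $\mathcal F$ is stable.*

The proof is in Appendix C.1. We note two consequences.

**Remark 3.4 (Rate under averaging).** At a stable frame, the Jacobian in (iv) is self-adjoint in the Fisher inner product. So, near $\theta_\lambda^{\mathcal F}$ and for large $t$, an averaging step contracts the distance to $\theta_\lambda^{\mathcal F}$ by $1-(1-\epsilon)/(t+1)$, where $\epsilon=O(e^{-c/\lambda})$. A run with this limit therefore satisfies $V_\lambda(\theta_\lambda^{\mathcal F})-V_\lambda(\theta_t)=O(t^{-2+2\epsilon})$, with a constant depending on $\lambda$.

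**Remark 3.5 (Admissible step-sizes).** The constant step-size in [6] scales with the square of the smallest Fisher eigenvalue. By (iii), it is $O(e^{-2\ell/\lambda})$ for a run that ends at a frame. By (iv), the true threshold for linear stability at a stable frame is $(2+o(1))/\lambda$ if $T=\emptyset$, and $2/\max\kappa+o(1)$ otherwise. In particular, for small $\lambda$, soft policy iteration ($\eta=1/\lambda$) is linearly unstable at every tied frame.

### 3.2. Asymptotics of the Iterates

We begin with $\lambda=0$, which determines the frame selected at small temperatures.

**Theorem 3.6 (Limit direction and exact rate).** *Let $\lambda=0$ and $\eta_t=\eta\le\eta_0$. For every $\theta_0$, either $\theta_t$ converges to a stationary point of $V_0$, or there are a frame and a vector $\omega\in W$ such that*
$$\theta_t=\eta t\,u+\zeta^*+\omega+O(e^{-ct}),$$
$$\mathcal V_0^\sigma(\mu)-V_0(\theta_t)=\frac{\beta_\star\Delta_\star}{1-\gamma}\,e^{-x_\star^\top\omega}\,e^{-\eta\Delta_\star t}\big(1+O(e^{-ct})\big).$$
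*In the second case, we say that $\theta_0$ selects the frame. Each stable frame is selected by a set with nonempty interior, and each unstable frame by a Lebesgue-null set.*

The proof is in Appendices C.2 and C.3. To leading order, the value sees only the smallest of the margins $x_i^\top\theta_t$. It therefore cannot serve as a Lyapunov function for the other $d-1$ directions. We control those one at a time by a level-crossing argument.

**Theorem 3.7 (Joint limit).** *Suppose that $\theta_0$ selects a stable frame $\mathcal F$, with vector $\omega$, in Theorem 3.6. For all small $\lambda>0$, the regularized run with the same $\theta_0$ and $\eta$ converges to $\theta_\lambda^{\mathcal F}$. Moreover,*
$$\theta_t=\frac{1-(1-\eta\lambda)^t}{\lambda}\,u+\zeta^*+(1-\eta\lambda)^t\omega+o(1)$$
*as $t\to\infty$ and $\lambda\to0$, at any relative speed.*

The proof is in Appendix C.3.

**Remark 3.8 (Examples and the tabular case).** If $d=|I|$, the only frame is the optimal policy with $B=I$, and $\Delta_\star$ is the tabular exponent of [14, 15, 17]. New behavior appears already with one state.

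- Let $d=1$, $(x_1,x_2)=(1,2)$ and $(\Delta_1,\Delta_2)=(3,1)$. Then $B=\{1\}$ gives a stable frame. The optimal policy is approached with exponent $3$, three times the tabular exponent. With $\Delta_2=-1$, the same frame is stable although $\sigma$ is suboptimal.
- Let $d=2$, $x_1=(1,0)$, $x_2=(2,1)$, $x_3=(2,-1)$ and $\Delta=(1,3,4)$. Then $B=\{1\}$ and $T=\{2,3\}$ give a stable frame with $u=(1,0)$, $\ell=2$, $\kappa=4/3$ and $\zeta^*=(0,-\frac12\log2)$. The gaps $3$ and $4$ are both fitted by $2$.

These frames persist under small perturbations, so they occur on open sets of instances.

## 4. Conclusion and Future Work

We showed that, whenever the policy becomes deterministic, the asymptotics of NPG with linear function approximation are determined by at most $d+1$ state-action pairs, whatever the approximation error.

The results are asymptotic, and the constants $\eta_0$, $\lambda_0$ and $R_*$ can be poor for nearly degenerate features. We do not classify the stationary points that stay bounded as $\lambda\to0$. Natural next steps are features that are not in general position, such as state aggregation, and sample-based updates.

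## Appendix A. Omitted Proofs

### A.1. Proof of Proposition 2.2

Fix $\sigma$. The linear maps $r\mapsto(\Delta_i)$ and $\phi\mapsto(x_i)$ are onto, as one sees by setting $r$ and $\phi$ to zero on the pairs $(s,\sigma(s))$. This proves the claim for (a), and lets us treat the $x_i$ as free variables.

Every vector with nonzero entries is the relation $g$ of some $d+1$ vectors, any $d$ of which are independent. Write $g$ in terms of signed minors. The determinants and subsums in (b) are then nonzero polynomials, and (3) is a nonconstant rational function of the $x_i$. Finally, $u\ne0$, and $(u,\ell)$ does not depend on $x_j$ for $j\notin B\cup T$. So each of the finitely many conditions fails only on a null set. ∎

### A.2. Proof of Lemma 3.2

Let $\pi=\pi_\theta$, $\pi'=\pi_{\theta+\eta h}$, $f=h^\top\nabla\log\pi_\theta$ and $A=\mathcal Q_\lambda^\pi-\mathcal V_\lambda^\pi-\lambda\log\pi$. Since $\lambda\|\theta\|\le R_*$, both $f$ and $A$ are uniformly bounded. Both have mean zero under each $\pi(\cdot|s)$. Put $v_s=\mathbb E_{\pi(\cdot|s)}f^2\le C\|h\|_G^2$.

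We have $\pi'/\pi=1+\eta f+O(\eta^2(f^2+v_s))$. The performance difference lemma [6] gives
$$(1-\gamma)\big(V_\lambda(\theta+\eta h)-V_\lambda(\theta)\big)=\sum_sd_\mu^{\pi'}(s)\Big(\mathbb E_{\pi'(\cdot|s)}A-\lambda\mathcal D_{\sf KL}\big(\pi'(\cdot|s)\|\pi(\cdot|s)\big)\Big).$$
The bracket equals $\eta\,\mathbb E_{\pi(\cdot|s)}[fA]+O(\eta^2v_s)$. Furthermore, $|\mathbb E_{\pi(\cdot|s)}[fA]|\le C\|h\|_G$ and $\|d_\mu^{\pi'}-d_\mu^\pi\|_1\le C\eta\|h\|_G$. Since $\sum_sd_\mu^\pi(s)\mathbb E_{\pi(\cdot|s)}[fA]=\|h\|_G^2$, the right side is at least $\eta(1-C\eta)\|h\|_G^2$. This proves the inequality.

For convergence we follow [1]. Let $\bar\theta$ be a cluster point. Eventually $\eta_t\le\eta_0$, so $b_t=V_\lambda(\bar\theta)-V_\lambda(\theta_t)$ decreases to $0$. The function $V_\lambda$ is analytic. In a ball around $\bar\theta$, the Łojasiewicz inequality therefore gives $\|\nabla V_\lambda(\theta_t)\|\ge cb_t^{\alpha}$ for some $\alpha\in(0,1)$. In the same ball, ascent gives $b_t-b_{t+1}\ge c\|\nabla V_\lambda(\theta_t)\|\|\theta_{t+1}-\theta_t\|$. These constants may depend on $\lambda$.

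Hence $\|\theta_{t+1}-\theta_t\|\le C(b_t^{1-\alpha}-b_{t+1}^{1-\alpha})$ in the ball. Summing from a late time at which $\theta_t$ is close to $\bar\theta$ shows that the run stays in the ball and converges. The limit is stationary because $\sum_t\eta_t=\infty$. ∎

## Appendix B. The NPG Update near a Deterministic Policy

Fix $\sigma$, and let $\pi=\pi_\theta$. For $i=(s,a)\in I$, put
$$\delta_i=\mathcal Q_\lambda^\pi(s,\sigma(s))-\mathcal Q_\lambda^\pi(s,a),\qquad e_i=x_i^\top w(\theta,\lambda)-\delta_i,\qquad p_i=\beta_ie^{-x_i^\top\theta},$$
and let $\bar e_s=\sum_{a\ne\sigma(s)}\pi(a|s)e_{(s,a)}$. The normal equations for $w$ read
$$\sum_{i=(s,a)\in I}d_\mu^\pi(s)\pi(a|s)\,(e_i-\bar e_s)\,x_i=0.\tag{6}$$
Along a sequence $(\theta_n,\lambda_n)$, we write $w_n$ and $h_n$ for the values of $w$ and $h$.

### B.1. Cluster Points

**Lemma B.1.** *Let $0\le\lambda_n\to0$, $\|\theta_n\|\to\infty$ and $\|h_n\|_{G(\theta_n)}\to0$. Then every cluster point of $\pi_{\theta_n}$ is deterministic.*

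*Proof.* Pass to a subsequence with $\pi_{\theta_n}\to\bar\pi$ and $w_n\to w$. Choose $\sigma$ with $\bar\pi(\sigma(s)|s)>0$ for all $s$, and let $J=\{(s,a)\in I:\bar\pi(a|s)>0\}$. For $i\in J$, the sequence $x_i^\top\theta_n$ is bounded. So $|J|<d$, and these $x_i$ are independent.

In the limit, (6) therefore gives $e_i=\bar e_s$ for $i=(s,a)\in J$. Averaging yields $\bar e_s=(1-\bar\pi(\sigma(s)|s))\bar e_s$. Thus $e_i=0$ on $J$.

On the other hand, $\|h\|_G^2\ge d_\mu^\pi(s)\pi(\sigma(s)|s)\pi(a|s)(x_i^\top h)^2$. For $i\in J$, this gives $x_i^\top h_n\to0$. Also $\lambda_nx_i^\top\theta_n\to0$, so $x_i^\top w=0$.

It follows that $\mathcal Q_0^{\bar\pi}(s,\cdot)$ is constant on the support of $\bar\pi(\cdot|s)$. Then $\mathcal V_0^{\bar\pi}$ solves the Bellman equation of $\sigma$, so $\Delta_i=0$ on $J$. By (a), $J$ is empty. ∎

Now suppose that $\pi_{\theta_n}\to\sigma$, $\lambda_n\to0$, $\tau_n\to\infty$, and that $\theta_n/\tau_n$ is bounded. We call $B\subset I$ *settled* if, for each $i\in B$,
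$$x_i^\top w_n\to\Delta_i,\qquad x_i^\top\theta_n/\tau_n\to\Delta_i,\qquad x_i^\top\theta_n\le x_j^\top\theta_n\ \text{ for all }j\notin B\text{ and large }n.$$
The empty set is settled. All margins $x_i^\top\theta_n$ tend to $+\infty$, so $\Delta_i>0$ on a settled set. If $B$ is settled and $|B|=d$, then $\theta_n/\tau_n$ tends to the direction of the split $(B,\emptyset)$, and this split satisfies (F1) by (c).

For $|B|<d$, let $q_n$ be the probability vector on $I\setminus B$ proportional to $(p_j)$, and define $N$ as in Section 2.3.

**Lemma B.2.** *Let $B$ be settled with $|B|<d$. Let $(\bar u,w,q)$ be a cluster point of $(\theta_n/\tau_n,w_n,q_n)$, and let $\rho=\min_{j\notin B}x_j^\top\bar u$. Then $w-\bar u\in N$, we have $x_j^\top\bar u=\rho$ on $\operatorname{supp}q$, and*
$$\sum_jq_j(x_j^\top w-\Delta_j)\,x_j^\top v=0\qquad\text{for all }v\in N.\tag{7}$$
*Moreover, the cluster point is of one of two types.*

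- *Regular: $|\operatorname{supp}q|\le d-|B|$, and $x_j^\top w=\Delta_j$ on $\operatorname{supp}q$.*
- *Singular: $(B,\operatorname{supp}q)$ is a split satisfying (F1), with direction $\bar u$ and level $\rho$.*

*Proof.* The first two claims follow from the definitions. For (7), take the inner product of (6) with $v$, which removes the terms in $B$, and divide by $\sum_{j\notin B}p_j$. Then use $d_\mu^\pi(s)\pi(a|s)/p_j\to1$, $\delta_j\to\Delta_j$ and $\bar e_s\to0$.

Any $d-|B|$ of the $x_j$, $j\notin B$, are independent as functionals on $N$. So (7) gives the regular case whenever the support is that small.

Otherwise, choose $T\subset\operatorname{supp}q$ with $|B|+|T|=d+1$. Along the subsequence, the margins $x_j^\top\theta_n$, $j\in T$, tend to infinity and have bounded differences. If $B$ were empty, this would contradict $\sum_Tg_jx_j^\top\theta_n=0$, because $\sum_Tg_j\ne0$. So $(B,T)$ is a split, and $(\bar u,\rho)$ solves (2). Condition (c) now gives (F1) and $\operatorname{supp}q=T$. ∎

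### B.2. Normal Form

Fix a split satisfying (F1), and write $z=\zeta+\omega$ with $\zeta\in N$ and $\omega\in W$. For $j\in T$, let $P_j(z)=\beta_je^{-x_j^\top z}$. Define
$$\Gamma(z)=\arg\min_{v\in N}\sum_{j\in T}P_j(z)(x_j^\top v-\xi_j)^2,$$
with $\Gamma=0$ if $T=\emptyset$. The map $\Gamma$ is bounded by (5). Adding $\omega$ multiplies all weights by one factor, so $\Gamma(z)=\Gamma(\zeta)$. On $N$, put
$$Z=\sum_TP_j,\qquad F=\sum_TP_j\xi_j,\qquad Y=\sum_TP_j(x_j^\top\Gamma)^2.$$

**Lemma B.3.** *Let $T\ne\emptyset$.*

*(a) We have $\liminf Y/Z>0$ as $\|\zeta\|\to\infty$. In particular, $\liminf\|\Gamma(\zeta)\|>0$.*

*(b) The map $\Gamma$ has a zero in $N$ if and only if (F2) holds. The zero is then unique, and it is the offset $\zeta^*$.*

*(c) On $N$, the Jacobian $-\nabla\Gamma(\zeta^*)$ is self-adjoint for $H=\sum_TP_j(\zeta^*)x_jx_j^\top$, and its eigenvalues are the curvatures.*

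*Proof.* Since $N\cap W=\{0\}$ and $\dim N=|T|-1$, the map $\zeta\mapsto P/Z$ is a homeomorphism from $N$ onto the open simplex on $T$.

(a) As $\|\zeta\|\to\infty$, any limit of $P/Z$ is supported on at most $\dim N$ indices. As in Lemma B.2, the normal equations force $x_j^\top\Gamma\to\xi_j$ on that support. Hence $\liminf Y/Z\ge\min_j\xi_j^2>0$.

(b) We have $\Gamma=0$ if and only if $\sum_TP_j\xi_jx_j$ vanishes on $N$. This says that $(P_j\xi_j)_{j\in T}$ is proportional to $(g_j)_{j\in T}$. Exactly one point of the open simplex has this property if (F2) holds, and none otherwise.

(c) Differentiating the normal equations gives $-\nabla\Gamma(\zeta^*)=H^{-1}\sum_TP_j\xi_jx_jx_j^\top$, with both forms restricted to $N$. Let $\kappa$ solve (4). The vector $y_j=\xi_j/(\xi_j-\kappa)$ satisfies $\sum_Tg_jy_j=0$, so $y_j=x_j^\top v$ for some nonzero $v\in N$. Then $P_j(\xi_j-\kappa)y_j=P_j\xi_j$ is proportional to $g_j$. So $v$ is an eigenvector with eigenvalue $\kappa$. This accounts for all $|T|-1$ eigenvalues. ∎

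**Lemma B.4 (Normal form).** *Let $\lambda\in[0,1]$, $\tau\ge C$ and $\|z\|\le c\tau$. Then*
$$w(\tau u+z,\lambda)=u+\Gamma(\zeta)+E,\qquad\|E\|+\|\nabla_zE\|\le Ce^{-c\tau}.\tag{8}$$
*For $z$ in a bounded set,*
$$\mathcal V_0^\sigma(\mu)-V_0(\tau u+z)=\frac{\beta_\star\Delta_\star}{1-\gamma}e^{-\tau\Delta_\star-x_\star^\top\omega}\big(1+O(e^{-c\tau})\big).\tag{9}$$

*Proof.* Call a function of $z$ *negligible* if it and its derivative are $O(e^{-c\tau})$. By (F1), all margins lie between $c\tau$ and $C\tau$. So the probabilities $\pi(a|s)$, $a\ne\sigma(s)$, and the entropies of $\pi(\cdot|s)$ are negligible. It follows that $\delta-\Delta$ is negligible. So is $p_i'/p_i-1$, where $p_i'=d_\mu^\pi(s)\pi(a|s)$.

Let $X$ have rows $x_i^\top$, and write the terms $\bar e_s$ in (6) as $\Pi e$, where the matrix $\Pi$ is negligible. Then (6) says that $w=L(p')(\delta+\Pi(Xw-\delta))$. By (5), $L(p')$ and its derivative are bounded. Solving for $w$ shows that $w-L(p)\Delta$ is negligible.

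By (F1) and (c), the $d$-sets $J$ that minimize $\sum_Jx_i^\top u$ are $B$ if $T=\emptyset$, and the sets $(B\cup T)\setminus\{j\}$, $j\in T$, otherwise. All other $\alpha_J(p)$ are negligible when $c$ is small. Drop them and renormalize. If $T=\emptyset$, what remains is $u$.

If $T\neq\emptyset$, the weights indexed by $B$ and the factors $e^{-\tau\ell}$ cancel. Each remaining $\det(X_J)^2$ is a common constant times the squared determinant of the functionals $x_j|_N$, $j\in J\cap T$. Also, $X_J^{-1}\Delta_J-u$ is the vector in $N$ that fits $\xi$ on $J\cap T$. So what remains is formula (5) for $u+\Gamma(z)$. This proves (8).

By the performance difference lemma, the left side of (9) equals $(1-\gamma)^{-1}\sum_ip_i'\Delta_i$. The leading pair has the strictly smallest value of $x_i^\top u$, and $x_\star^\top\zeta=0$. This proves (9). ∎

We also record an elementary inequality. Suppose that $P_j\ge0$, $|\xi_j|,|y_j|\le1/(2\eta)$ and $\sum P_j\xi_jy_j=\sum P_jy_j^2$. Since $|e^{-v}-1+v|\le v^2$ for $|v|\le1$,
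$$\sum_jP_j\xi_je^{-\eta y_j}\le\sum_jP_j\xi_j-\frac\eta2\sum_jP_jy_j^2.\tag{10}$$
We will apply (10) with $y_j=x_j^\top w-\ell$ and with $y_j=x_j^\top\Gamma$. There are finitely many splits, and $w$ and $\Gamma$ are bounded. So the size condition holds once $\eta_0$ is small. It also gives $\eta|\kappa|\le1/2$ for all curvatures.

## Appendix C. Proofs of the Main Theorems

### C.1. Proof of Theorem 3.3

**Step 1: Every large stationary point comes from a frame.** Let $\theta_n$ be stationary for $\lambda_n\downarrow0$, with $\|\theta_n\|\to\infty$. Put $\tau_n=1/\lambda_n$, so that $\theta_n/\tau_n=w_n$. By Lemmas 3.1 and B.1, we may assume that $w_n\to\bar u$ and $\pi_{\theta_n}\to\sigma$.

Start from $B=\emptyset$ and apply Lemma B.2, passing to subsequences as needed. At a regular cluster point, $\Delta_j=x_j^\top\bar u=\rho$ on $\operatorname{supp}q$. By (a), the support is a single index $j$, and $B\cup\{j\}$ is settled. We repeat until $|B|=d$ or the cluster point is singular. In either case, $\bar u$ is the direction $u$ of a split satisfying (F1).

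Write $\theta_n=u/\lambda_n+\zeta_n+\omega_n$, where $\lambda_n\zeta_n$ and $\lambda_n\omega_n$ tend to zero. By (8), stationarity reads
$$\omega-E^W/\lambda=0,\qquad\Gamma(\zeta)-\lambda\zeta+E^N=0,\tag{11}$$
where $E=E^N+E^W$. Hence $\omega_n\to0$ and $\Gamma(\zeta_n)\to0$. By Lemma B.3, the split is a frame and $\zeta_n\to\zeta^*$.

**Step 2: Every frame gives exactly one point.** On a fixed ball around $z=\zeta^*$, the left side of (11) is within $O(\lambda)$ of $(\omega,\Gamma(\zeta))$ in the $C^1$ norm. The latter map has a nondegenerate zero at $\zeta^*$. By the inverse function theorem, (11) has exactly one solution in a small fixed ball, and it lies at distance $O(\lambda)$ from $\zeta^*$. Call the resulting point $\theta_\lambda^{\mathcal F}$.

If no $K$ and $\lambda_0$ worked, there would be a sequence as in Step 1 that avoids all these points. This contradicts Step 1. The bijection and (i) follow.

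**Step 3: Properties.** By (11), $\omega=O(e^{-c/\lambda})$. So (9) gives (ii).

For (iii), note that $\pi(a|s)\asymp p_i\asymp e^{-x_i^\top u/\lambda}$. For a function $f$ with $f(\sigma(s))=0$, we have $\pi(\sigma(s)|s)\,\mathbb Ef^2\le\mathrm{Var}f\le\mathbb Ef^2$. Hence $G\asymp\sum_ip_ix_ix_i^\top$ as quadratic forms. By (b) and the min-max principle, the $k$-th largest eigenvalue of this sum is comparable to the $k$-th largest $p_i$.

For (iv), the Jacobian is $\nabla\Gamma(\zeta)-\lambda\,\mathrm{Id}+\nabla E$. The map $\nabla\Gamma$ vanishes on $W$, which has dimension $|B|$, and preserves $N$. The term $\nabla E$ moves eigenvalues by $O(\|\nabla E\|^{1/d})$. Lemma B.3(c) now gives the spectrum. At a stationary point, the Jacobian equals $(1-\gamma)G^{-1}\nabla^2V_\lambda$, so its eigenvalues have the signs of those of the Hessian. ∎

### C.2. Proof of the Expansion in Theorem 3.6

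By Lemma 3.2, we may assume that $\|\theta_t\|\to\infty$. The same lemma gives $\|w_t\|_{G(\theta_t)}\to0$. By Lemma B.1, all cluster points of the policy are deterministic. The steps in $\theta$ are bounded, so $\pi_{\theta_t}$ converges to a single $\sigma$.

We use Appendix B.1 with $\tau_t=\eta t$. The sequence $\bar\theta_t=\theta_t/(\eta t)$ is the running average of $w_t$ up to $O(1/t)$. It is bounded, and its increments are $O(1/t)$.

Let $B$ be settled with $|B|<d$. Let $U$ and $\mathcal L$ be the finite sets of directions and levels of the splits $(B,T)$ that satisfy (F1). Let $\mathcal D=\{\Delta_j:j\in I\}$. By (c), $\mathcal L\cap\mathcal D=\emptyset$. A cluster point is regular unless $\bar u\in U$ and $\rho\in\mathcal L$.

Define
$$M_t=-\log\sum_{j\notin B}p_j(\theta_t),\qquad\rho_t=\frac{M_t}{\eta t},\qquad\nu_t=\frac{M_{t+1}-M_t}\eta,\qquad m(q)=\sum_jq_j\Delta_j.$$
The sequence $\nu_t$ is bounded, and
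$$\rho_{t+1}-\rho_t=\frac{\nu_t-\rho_t}{t+1}.\tag{12}$$

Along times that realize a cluster point, $\rho_t\to\rho$, and $q_{t+1}$ tends to the vector proportional to $q_je^{-\eta x_j^\top w}$. At a regular cluster point, this vector is $\mathcal Eq$, where $(\mathcal Eq)_j\propto q_je^{-\eta\Delta_j}$. There we also have $\nu_t\to\nu(q):=-\eta^{-1}\log\sum_jq_je^{-\eta\Delta_j}$. Exponential tilting and Jensen's inequality give
$$m(\mathcal Eq)\le m(q),\qquad\min_{j\in\operatorname{supp}q}\Delta_j\le\nu(q)\le m(q).\tag{13}$$
By (a), these inequalities are strict unless $q$ is a point mass.

**Lemma C.1 (One-way levels).** *Let $b\notin\mathcal D$. Call a cluster point admissible if it is regular or has $\rho=b$.*

*(a) No sequence of times $t\to\infty$ with $m(q_t)\le b<m(q_{t+1})$ has an admissible cluster point.*

*(b) Let $t_n\to\infty$ and $t_n'-t_n\to\infty$. Suppose that all cluster points along the windows $[t_n,t_n']$ are admissible, and that those along $t_n+k$ are regular for each fixed $k\ge0$. Suppose also that $q_{t_n}\to q$, with $\Delta_j<b$ for some $j\in\operatorname{supp}q$. Then there is $k$ such that $m(q_t)\le b$ on $[t_n+k,t_n']$ for all large $n$.*

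*Proof.* (a) At a regular cluster point, $m(q)\le b\le m(\mathcal Eq)$. By (13), $q$ is a point mass, so $b\in\mathcal D$, a contradiction.

At a singular cluster point with $\ell=\rho=b$, put $y_j=x_j^\top(w-\bar u)=x_j^\top w-\ell$ for $j\in T$. Taking $v=w-\bar u$ in (7) gives $\sum q_j\xi_jy_j=\sum q_jy_j^2$. The crossing gives
$$\sum_jq_j\xi_j\le0\le\sum_jq_j\xi_je^{-\eta y_j}.$$
By (10), $y=0$ and $\sum_jq_j\xi_j=0$. With $y=0$, equation (7) says that $q_j\xi_j=\alpha g_j$ on $T$ for some $\alpha$. Summing and using $\sum_Tg_j\ne0$ gives $\alpha=0$. So $\xi=0$, which contradicts $b\notin\mathcal D$.

(b) We have $q_{t_n+k}\to\mathcal E^kq$ for each $k$. As $k\to\infty$, the vector $\mathcal E^kq$ concentrates on the smallest gap in $\operatorname{supp}q$. Fix $k$ with $m(\mathcal E^kq)<b$, and apply (a). ∎

**Step 1: $\rho_t$ converges.** Suppose not, and let $\rho^-=\liminf\rho_t$. Choose $\rho^+\in(\rho^-,\limsup\rho_t)$ such that $(\rho^-,\rho^+]$ does not meet $\mathcal L\cup\mathcal D$. Set $b=\rho^-$ if $\rho^-\in\mathcal L$, and $b=\rho^+$ otherwise. In both cases, $[b,\rho^+]\cap\mathcal D=\emptyset$.

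Take times $s_n\to\infty$ with $\rho_{s_n}\to\rho^-$. Let $t_n$ be the last time before $s_n$, and $t_n'+1$ the first time after $s_n$, at which $\rho_t\ge\rho^+$. Then $t_n\to\infty$. By (12), $t_n'-t_n\to\infty$, both $\rho_{t_n}$ and $\rho_{t_n'}$ tend to $\rho^+$, and
$$\nu_{t_n}<\rho_{t_n},\qquad\nu_{t_n'}>\rho_{t_n'}.$$
Cluster points along these windows have $\rho\in[\rho^-,\rho^+]$, so they are admissible. Those along $t_n+k$ and $t_n'$ have $\rho=\rho^+$, so they are regular.

Pass to a subsequence with $q_{t_n}\to q$ and $q_{t_n'}\to q'$. Since $\nu(q)\le\rho^+$, some $j\in\operatorname{supp}q$ has $\Delta_j\le\rho^+$, and hence $\Delta_j<b$. Lemma C.1(b) gives
$$\rho^+\le\nu(q')\le m(q')\le b\le\rho^+.$$
So $q'$ is a point mass and $\rho^+\in\mathcal D$, a contradiction. Let $\rho_\infty=\lim\rho_t$.

**Step 2: If $\rho_\infty\notin\mathcal L$, one more index settles.** All cluster points are regular. By Lemma C.1(a), $m(q_t)$ crosses each $b\notin\mathcal D$ upward only finitely often, so it converges. Every cluster point then satisfies $m(\mathcal Eq)=m(q)$, and is a point mass. The gaps are distinct, so $q_t$ converges to the point mass at one index $j$. Hence $x_j^\top w_t\to\Delta_j$, and by averaging $x_j^\top\bar\theta_t\to\Delta_j$. Thus $B\cup\{j\}$ is settled.

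**Step 3: If $\rho_\infty\in\mathcal L$, then $\bar\theta_t$ converges to a point of $U$.** Suppose that $\bar\theta_t$ has a cluster point outside $U$. Its increments are $O(1/t)$. So there are $\epsilon>0$ and windows $[s_n,(1+3\epsilon)s_n]$, with $s_n\to\infty$, on which it keeps a fixed positive distance from $U$. All cluster points along these windows are regular.

Since $M_t=\eta t(\rho_\infty+o(1))$, the mean of $\nu_t$ over each third of a window tends to $\rho_\infty$. Choose $t_n$ in the first third with $\nu_{t_n}\le\rho_\infty+o(1)$, and pass to a subsequence with $q_{t_n}\to q$. By (13) and $\rho_\infty\notin\mathcal D$, there are $j\in\operatorname{supp}q$ and $b\notin\mathcal D$ with $\Delta_j<b<\rho_\infty$. By Lemma C.1(b) and (13), $\nu_t\le b+o(1)$ throughout the last third. This is a contradiction.

So all cluster points of $\bar\theta_t$ lie in the finite set $U$. Its increments vanish, so it converges.

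Applying Steps 1–3 at most $d$ times, starting from $B=\emptyset$, shows that $\bar\theta_t$ converges to the direction $u$ of a split satisfying (F1).

**Step 4: The constant term.** Write $\theta_t=\eta tu+\zeta_t+\omega_t$, where $\zeta_t,\omega_t=o(t)$. By (8),
$$\omega_{t+1}=\omega_t+O(e^{-ct}),\qquad\zeta_{t+1}=\zeta_t+\eta\Gamma(\zeta_t)+O(e^{-ct}).$$
So $\omega_t$ converges exponentially fast. This finishes the case $T=\emptyset$.

Let $T\ne\emptyset$. We have $Z(\zeta_t)=e^{o(t)}$. The normal equations for $\Gamma$ allow us to apply (10) with $y_j=x_j^\top\Gamma$. Hence $\tilde F_t=F(\zeta_t)+Ce^{-ct}$, with suitable constants, satisfies
$$\tilde F_{t+1}\le\tilde F_t-\tfrac\eta2Y(\zeta_t),\qquad|\tilde F_t|\le CZ(\zeta_t)\tag{14}$$
for all large $t$.

Suppose that $\|\zeta_t\|\to\infty$. Lemma B.3(a) gives $\tilde F_{t+1}\le\tilde F_t-cZ(\zeta_t)\le\tilde F_t-c'|\tilde F_t|$ for large $t$. If $\tilde F_t$ is negative at such a time, then $|\tilde F_t|$ grows geometrically, and so does $Z(\zeta_t)$. Otherwise $\tilde F_t$ decays geometrically, and so does $Z(\zeta_t)\le\tilde F_t/c$. Both contradict $Z(\zeta_t)=e^{o(t)}$.

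Therefore $\zeta_t$ has a bounded subsequence. By (14), $\tilde F_t$ is then bounded below and $Y(\zeta_t)\to0$. So every cluster point of $\zeta_t$ is a zero of $\Gamma$. By Lemma B.3(b), the split is a frame, and $\zeta^*$ is the only cluster point. The steps of $\zeta_t$ are bounded, so $\zeta_t\to\zeta^*$.

By Lemma B.3(c), $Y\asymp\|\zeta-\zeta^*\|^2$ near $\zeta^*$. The point $\zeta^*$ is critical for $F$ on $N$, so $|F-F(\zeta^*)|\le CY$ there. The sequence $f_t=\tilde F_t-F(\zeta^*)$ decreases to zero, and (14) gives $f_{t+1}\le(1-c)f_t+Ce^{-ct}$. Hence $Y(\zeta_t)\le2f_t/\eta$ decays exponentially.

This proves the expansion of $\theta_t$. The expansion of the value follows from (9). ∎

### C.3. Selection of Frames and Proof of Theorem 3.7

Fix a frame. For $\lambda\ge0$, let $\tau_t=\eta\sum_{k<t}(1-\eta\lambda)^k$. Then $\tau_t\ge\frac12\min\{\eta t,1/\lambda\}$. Write $\theta_t=\tau_tu+\zeta_t+\omega_t$. Wherever (8) applies,
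$$\omega_{t+1}=(1-\eta\lambda)\omega_t+\eta E^W,\qquad\zeta_{t+1}=(1-\eta\lambda)\zeta_t+\eta\Gamma(\zeta_t)+\eta E^N.\tag{15}$$

**Stable frames.** By Lemma B.3(c), the map $\zeta\mapsto\zeta+\eta\Gamma(\zeta)$ contracts a ball around $\zeta^*$ in the norm $\|\cdot\|_H$. (If $T=\emptyset$, there is no $\zeta$-component.) While $\zeta_t$ lies in this ball and $\omega_t$ is bounded,
$$\|\zeta_{t+1}-\zeta^*\|_H\le(1-c)\|\zeta_t-\zeta^*\|_H+C\lambda+Ce^{-c\tau_t}.$$
The errors accumulated by $\omega_t$ after a time $t_0$ are at most
$$C\sum_{k=t_0}^{t-1}(1-\eta\lambda)^{t-1-k}e^{-c\tau_k}\le C\big(e^{-c't_0}+\lambda^{-1}e^{-c'/\lambda}\big),$$
where the last term is absent for $\lambda=0$.

Fix a small $\epsilon>0$ and any $K'>0$. Let $t_0$ be large and $\lambda$ small. By induction, if $\|\zeta_{t_0}-\zeta^*\|_H\le\epsilon$ and $\|\omega_{t_0}\|\le K'$, then
$$\|\zeta_t-\zeta^*\|_H\le\epsilon,\qquad\|\omega_t-(1-\eta\lambda)^{t-t_0}\omega_{t_0}\|\le\epsilon\qquad(t\ge t_0).\tag{16}$$
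With $\lambda=0$, this shows that all points near $\eta t_0u+\zeta^*$ select the frame.

**Proof of Theorem 3.7.** Choose $t_0$ so large that (16) applies with $K'=\|\omega\|+1$, and the unregularized run is within $\epsilon/2$ of $(\zeta^*,\omega)$ at time $t_0$. By continuity in $\lambda$, the regularized run is within $\epsilon$ of this point at time $t_0$ when $\lambda$ is small. Since $(1-\eta\lambda)^{t_0}\to1$ and $\epsilon$ is arbitrary, (16) gives the expansion.

By Lemma 3.2, the run converges to a stationary point. By (16), this point is at bounded distance from $u/\lambda$. By Theorem 3.3, it is $\theta_\lambda^{\mathcal F}$. ∎

**Unstable frames.** Let $\lambda=0$. We use the cone argument of invariant manifold theory. The map $\Lambda=\mathrm{Id}+\eta\nabla\Gamma(\zeta^*)$ is diagonalizable with positive eigenvalues, at least one of which exceeds $1$. Split $\mathbb R^d=E^+\oplus E^-$, where $E^+$ corresponds to the eigenvalues above $1$. For suitable norms and some $\epsilon>0$,
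$$|\Lambda v^+|\ge(1+2\epsilon)|v^+|,\qquad|\Lambda v^-|\le|v^-|.$$
Put $|v|=\max\{|v^+|,|v^-|\}$.

Fix $K'$, and let $\Omega=\{z:\|\zeta-\zeta^*\|\le\epsilon',\ \|\omega\|\le K'\}$. Take $\epsilon'$ small and $t_0$ large. By (8) and (15), the difference $v_t$ of two runs whose $z_t$ stay in $\Omega$ for $t\ge t_0$ satisfies $|v_{t+1}-\Lambda v_t|\le\epsilon|v_t|$. If $0\ne v_{t_0}\in E^+$, then by induction $|v_t^+|\ge|v_t^-|$ and $|v_{t+1}^+|\ge(1+\epsilon)|v_t^+|$. This is impossible, since $\Omega$ is bounded.

So the closed set of values $\theta_{t_0}$ of such runs meets each translate of $E^+$ at most once. It is null by Fubini's theorem. For small $\eta_0$, Lemma 3.1 shows that $\theta\mapsto\theta+\eta w(\theta,0)$ is bi-Lipschitz. Hence the corresponding set of $\theta_0$ is null too. A countable union over $K'$ and $t_0$ covers every $\theta_0$ that selects the frame. This completes the proof of Theorem 3.6. ∎
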